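# Stabilizer Decompositions from Top-Overlap Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column generation for the stabilizer extent starts from the stabilizer states that overlap most with the target. We ask whether a state can always be built cheaply from these states. For exact decompositions it cannot. For large $n$ and integers $2\le r\le n/4$, keeping the top fraction $2^{-r^2/2}$ of the $n$-qubit stabilizer states can overestimate the extent by a factor $\Omega(2^r)$. This is tight when $r\le\log_2 n-5$. If an error $\varepsilon$ is allowed, there are guarantees independent of $n$. Every state of extent $\xi$ is $\varepsilon$-close to a combination of stabilizer states that each have overlap at least $\exp(-(\xi/\varepsilon)^{o(1)})$ with it, with coefficient norm at most $\exp((\xi/\varepsilon)^{o(1)})$. An analogous decomposition holds for every pure state, with a remainder of small stabilizer fidelity. We also show that the extent of an $n$-qubit state never exceeds $2^{n+5}/n$.

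## 1 Introduction

The stabilizer extent [3] is the squared value of an $L^1$-minimization problem with one column for each stabilizer state. Hamaguchi, Hamada and Yoshioka [1] solve this problem by column generation, starting from the columns of largest overlap with the target. In their experiments on random states, these columns already come close to the optimum and do much better than randomly chosen ones. See also the later version [2].

This suggests a question: *is a state always a cheap superposition of the stabilizer states that it correlates with?* In an orthonormal basis, coefficients and overlaps coincide. Stabilizer states are not orthogonal, so the overlap of an important term may be cancelled by the other terms.

We show that the answer depends on whether the decomposition must be exact. Table 1 summarizes the results. The main one is Theorem 3, which gives a subexponential overlap threshold independent of the number of qubits.

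**Table 1:** The squared coefficient norm attainable with top-overlap columns for an $n$-qubit state of extent $\xi$. Here $r\ge2$ is an integer and $K=\lceil3\sqrt\xi/\varepsilon\rceil$.

| Error | Columns | Squared coefficient norm | Condition |
|---|---|---|---|
| $0$ | top fraction $2^{-r^2/2}$ | $\Omega(2^r\xi)$ for some states | $r\le n/4$, $n$ large |
| $0$ | top fraction $2^{-r^2/2}$ | at most $48\cdot2^r\xi$ | $r\le\log_2n-5$ |
| $\varepsilon$ | top $24K^{4Kn}$ | at most $6\xi$ | $0<\varepsilon\le1$ |
| $\varepsilon$ | top $2^{n^{1+o(1)}}$ | at most $2^{n^{o(1)}}$ | $\xi,1/\varepsilon\le\mathrm{poly}(n)$ |

The closest earlier results are the quadratic decomposition theorems of Gowers and Wolf [4] and Tulsiani and Wolf [5], and their stabilizer analogue by Arunachalam and Dutt [6]. There the terms are found by correlation with a dual witness or a running residual, so they need not correlate with the input. For bounded functions, passing to a high-rank quadratic factor [7] makes the phases nearly orthogonal, but the number of phases is exponential in the dimension of the factor. Sinha and Lovitz [8] cluster stabilizer states into codes to show that rank $k$ implies extent $2^{O(\sqrt{k\log k})}$, without a condition on the overlaps of the terms. To our knowledge, no worst-case analysis of top-overlap selection was previously available.

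## 2 Preliminaries

Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm. Let $\mathcal S_n$ be the set of $n$-qubit stabilizer states up to phase. Its size satisfies
$$|\mathcal S_n|=2^n\prod_{k=1}^n(2^k+1)\le2.4\cdot2^{n(n+3)/2}.$$
For $b\in\mathbb C^{2^n}$ and a column set $\mathcal C\subseteq\mathcal S_n$, define
$$\|b\|_{\mathcal C}:=\min\Big\{\sum_{\phi\in\mathcal C}|x_\phi|\ \Big|\ b=\sum_{\phi\in\mathcal C}x_\phi\phi\Big\},$$
with value $\infty$ if the problem is infeasible. The *extent* is $\xi(b):=\|b\|_{\mathcal S_n}^2$, and the *fidelity* is $F(b):=\max_{\phi\in\mathcal S_n}|\langle\phi|b\rangle|^2$. The norms $\sqrt\xi$ and $\sqrt F$ are dual to each other. We write
$$\mathcal C_\delta(b):=\{\phi\in\mathcal S_n\mid|\langle\phi|b\rangle|\ge\delta\}.$$

A *stabilizer basis* $B$ is the joint eigenbasis of a maximal commuting group of Pauli operators. Modulo phases, this group is an $n$-dimensional subspace $G_B\subseteq\mathbb F_2^{2n}$. Each stabilizer state lies in exactly one such basis, and
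$$d(B,B'):=n-\dim(G_B\cap G_{B'})$$
is a metric on the bases. We use the following standard facts.

**Proposition 1** (see [10] and [1, Theorem 1]). *A Clifford unitary maps any given stabilizer basis $B$ to the computational basis. In these coordinates:*

- *Each stabilizer basis $B'$ determines a subspace $V\subseteq\mathbb F_2^n$ of dimension $d(B,B')$. Every state of $B'$ has amplitudes of modulus $|V|^{-1/2}$ on one coset of $V$ and vanishes elsewhere.*
- *Pauli operators permute the states of $B'$ up to phase.*
- *Each $k$-dimensional affine subspace is the support of exactly $2^{k(k+3)/2}$ stabilizer states, including its uniform superposition.*

Put $h_b(B):=\max_{\phi\in B}|\langle\phi|b\rangle|$. A state of $B'$ has coefficient norm $2^{d(B,B')/2}$ in the basis $B$, so
$$h_b(B')\le2^{d(B,B')/2}\,h_b(B).\tag{1}$$

## 3 Exact Decomposition with Top-Overlap Columns

### 3.1 Core Estimates: Distribution of Overlaps

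We first observe that one large overlap makes an entire basis available.

**Lemma 1.** *If $h_b(B)\ge\sqrt2\,\delta$, then $\|\phi'\|_{\mathcal C_\delta(b)}\le1+\sqrt2$ for every $\phi'\in B$.*

*Proof.* We may take $B$ to be the computational basis. Let $\phi\in B$ attain $h_b(B)$, and let $\phi'\ne\phi$. The two states $(\phi\pm\phi')/\sqrt2$ are stabilizer states, and their squared overlaps with $b$ sum to at least $2\delta^2$. Hence one of them, say $\chi$, lies in $\mathcal C_\delta(b)$. Then $\phi'=\pm(\sqrt2\chi-\phi)$. □

The next lemma limits the number of large overlaps. It comes from a moment bound whose extremal value is the stabilizer frame potential computed by Kueng and Gross [11].

**Lemma 2.** *Let $\psi$ be a unit vector. For every integer $r\ge2$, at most a fraction $2^{-r^2/2}$ of the stabilizer states satisfy $|\langle\phi|\psi\rangle|^2\ge2^{r-n}$. Moreover, $|\mathcal C_\delta(\psi)|\le24\,\delta^{-2n}$ for every $\delta>0$.*

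In the other direction, overlaps well above the average occur near every basis.

**Lemma 3.** *Let $\psi$ be a unit vector, and let $r$ be an integer with $0\le r\le\log n-5$. For every stabilizer basis $B$, there is a stabilizer basis $B'$ with $d(B,B')\le r+3$ and $h_\psi(B')^2\ge2^{r+1-n}$.*

These two lemmas are proved in Appendices A.1 and A.2. Lemma 3 also improves the bound $\xi\le2^n$ of Liu and Winter [9, Theorem 1] by a factor of order $n$.

**Corollary 1.** *Every $n$-qubit pure state satisfies $F(\psi)\ge n\,2^{-n-5}$ and $\xi(\psi)\le2^{n+5}/n$.*

*Proof.* For $n\ge32$, take $r=\lfloor\log n\rfloor-5$ in Lemma 3. For smaller $n$, use $F(\psi)\ge2^{-n}$. By duality, $\xi(\psi)=\max_{\|y\|=1}|\langle y|\psi\rangle|^2/F(y)$, which gives the second bound. □

### 3.2 Worst-Case Quality of the Initialization

Let $\mathrm{Top}_p(\psi)$ consist of the $\lceil p|\mathcal S_n|\rceil$ states of largest overlap with $\psi$, with ties broken arbitrarily. As in [2], we add the computational basis to ensure feasibility. The worst-case ratio of this initialization is
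$$\rho_n(p):=\sup_{\|\psi\|=1}\frac{\|\psi\|^2_{\mathrm{Top}_p(\psi)}}{\xi(\psi)}.$$

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for every integer $r\ge2$ and $p=2^{-r^2/2}$.*

1. *If $n\ge n_0$ and $r\le n/4$, then $\rho_n(p)\ge c\,2^r$. This ratio occurs for a state of extent at most $5$.*
2. *If $r\le\log n-5$, then $\rho_n(p)\le48\cdot2^r$.*

The proof is in Appendix A.3. For fixed $p$ and large $n$, the worst-case ratio is therefore $2^{\sqrt{2\log(1/p)}}$ up to absolute constant factors. For every fixed $\eta>0$, even the top $|\mathcal S_n|^{1-\eta}$ columns can give a value that is too large by a factor $2^{\Omega(n)}$.

Random selection can be much better in the worst case. Keep each column independently with probability $p\ge2n2^{-n/2}$. Each $\phi\in\mathcal S_n$ equals $(\chi_++\chi_-)/\sqrt2$ for $2^n-1$ disjoint pairs $\chi_\pm=(\phi\pm\phi')/\sqrt2$. The probability that some $\phi$ has no pair fully kept is at most $|\mathcal S_n|e^{-p^2(2^n-1)}=o(1)$. With high probability, the ratio is thus at most $2$ for all targets simultaneously.

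## 4 Approximate Decomposition with Top-Overlap Columns

The states in Theorem 1 are difficult because of a component of exponentially small Euclidean norm. We now allow such components to be discarded.

### 4.1 Constant Loss in the Coefficient Norm

A pigeonhole argument, in the spirit of the rank-gap arguments of quadratic Fourier analysis [4], gives a first guarantee.

**Theorem 2.** *Let $\psi$ be a unit vector, $0<\varepsilon\le1$, $K=\lceil3\sqrt{\xi(\psi)}/\varepsilon\rceil$ and $\delta=K^{-2K}$. There is a vector $w$ with $\|\psi-w\|\le\varepsilon$ and $\|w\|^2_{\mathcal C_\delta(\psi)}\le6\,\xi(\psi)$.*

*Proof.* Write $b:=\psi/\sqrt{\xi(\psi)}=\sum_jx_j\phi_j$ with $\sum_j|x_j|=1$. Let $B_j$ be the basis containing $\phi_j$, and put $h_j:=h_b(B_j)\in(0,1]$. Proposition 1 and (1) give
$$|\langle\phi_i|\phi_j\rangle|\le2^{-d(B_i,B_j)/2}\le h_j/h_i.$$
For some $s\in\{0,\dots,K-1\}$, the terms with $K^{-2s-2}<h_j\le K^{-2s}$ have total weight at most $1/K$. Split $b=b_++b_0+b_-$ according to whether $h_j$ is above, inside or below this interval. Then
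$$\|b_-\|^2\le|\langle b_-|b\rangle|+|\langle b_-|b_+\rangle|+|\langle b_-|b_0\rangle|\le\frac2{K^2}+\frac{\|b_-\|}K.$$
Hence $\|b_-\|\le2/K$ and $\|b-b_+\|\le3/K$. Every term of $b_+$ has $h_j\ge\sqrt2\delta$, so Lemma 1 gives $\|b_+\|_{\mathcal C_\delta(b)}\le1+\sqrt2<\sqrt6$. Since $\mathcal C_\delta(b)\subseteq\mathcal C_\delta(\psi)$, the vector $w=\sqrt{\xi(\psi)}\,b_+$ has the required properties. □

### 4.2 A Subexponential Threshold

The threshold in Theorem 2 drops below the typical overlap $2^{-n/2}$ once $\xi$ is of order $n^2$. The next theorem remains nontrivial for all states of polynomial extent, at the price of a larger coefficient norm.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For $0<\varepsilon\le1/16$, put*
$$\delta=\delta(\varepsilon):=\exp\!\big(-\varepsilon^{-C/\log\log(1/\varepsilon)}\big).$$
*For every $n$ and every $b\in\mathbb C^{2^n}$ with $\xi(b)\le1$, there is a vector $w$ with*
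$$\|b-w\|\le\varepsilon\qquad\text{and}\qquad\|w\|_{\mathcal C_\delta(b)}\le1/\delta.$$

The proof is in Appendix B. We cover the terms of a decomposition by balls in the metric $d$. If $h_b$ is small at the center of a ball, a projection deletes the terms in that ball and barely changes $b$. The projection also breaks the terms near the boundary into pieces. The key point is to bound the number of pieces independently of the radius, and to arrange the projections in few rounds.

For a unit vector $\psi$, apply Theorem 3 to $\psi/\sqrt{\xi(\psi)}$ with error $\varepsilon/\sqrt{\xi(\psi)}$. Counting the columns by Lemma 2 gives the following consequence.

**Corollary 2.** *If $\xi(\psi)$ and $1/\varepsilon$ are bounded by a fixed polynomial in $n$, then $\psi$ is $\varepsilon$-close to a combination of stabilizer states that each have overlap at least $2^{-n^{o(1)}}$ with $\psi$. The coefficient norm is at most $2^{n^{o(1)}}$, and all these states are among the top $2^{n^{1+o(1)}}$ columns.*

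### 4.3 For the Case of Arbitrary Extent

Theorem 3 also implies that two correlated vectors share a stabilizer state, provided one of them has small extent.

**Corollary 3.** *Let $\varepsilon$ and $\delta$ be as in Theorem 3. If $\xi(y)\le1$, $\|\psi\|=1$ and $|\langle y|\psi\rangle|\ge2\varepsilon$, then $\mathcal C_\delta(y)\cap\mathcal C_{\varepsilon\delta}(\psi)\neq\emptyset$.*

*Proof.* Let $w$ be the approximation of $y$ from Theorem 3. Then
$$\varepsilon\le|\langle w|\psi\rangle|\le\delta^{-1}\max_{\phi\in\mathcal C_\delta(y)}|\langle\phi|\psi\rangle|.\qquad\square$$

By the separation argument of Gowers and Wolf [4], this yields a decomposition of every state. It is a stabilizer analogue of keeping only the large terms of a Fourier series.

**Theorem 4.** *Let $\varepsilon$ and $\delta$ be as in Theorem 3. Every unit vector $\psi$ can be written as $\psi=w+u$ with*
$$\|w\|_{\mathcal C_{\varepsilon\delta}(\psi)}\le1/\delta\qquad\text{and}\qquad F(u)\le4\varepsilon^2.$$

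*Proof.* The sums $w+u$ satisfying these two bounds form a compact convex set. If $\psi$ lies outside it, there is a vector $y$, normalized to $\xi(y)=1$, such that
$$1\ge\operatorname{Re}\langle y|\psi\rangle>\delta^{-1}\max_{\phi\in\mathcal C_{\varepsilon\delta}(\psi)}|\langle y|\phi\rangle|+2\varepsilon.$$
Here an empty maximum is $0$. Thus $|\langle y|\psi\rangle|>2\varepsilon$, while $\mathcal C_\delta(y)$ and $\mathcal C_{\varepsilon\delta}(\psi)$ are disjoint. This contradicts Corollary 3. □

## 5 Discussion

Top-overlap selection can fail exponentially for the exact extent problem, even on states of bounded extent. With a Euclidean error, it has guarantees whose thresholds do not depend on the number of qubits. These results are asymptotic, and their constants give no practical information at the system sizes studied in [1, 2]. The lower bound concerns only the initialization and does not affect the correctness of column generation.

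Three questions remain open. First, we do not know whether $\delta$ in Theorem 3 can be polynomial in $\varepsilon$. Second, the upper bound in Theorem 1 is proved only for $r\le\log n-5$. Third, Corollary 1 and the random-state bound of [9] place the maximal extent between $\Omega(2^n/n^2)$ and $O(2^n/n)$. Extending Lemma 3 to $2^r$ of order $n^2$ would close this gap.

## A Estimates for the Exact Problem

This appendix proves the remaining results of Section 3.

### A.1 Counting Large Overlaps

*Proof of Lemma 2.* Fix an integer $t\ge1$. Let $Z_n$ be the maximum over unit vectors $\psi$ of $\mathbb E_B\sum_{\phi\in B}|\langle\phi|\psi\rangle|^{2t}$, where $B$ is a uniform stabilizer basis. Then $Z_0=1$.

We can sample $B$ by choosing a uniform nonidentity Pauli operator $P$, and then a uniform $G_B$ containing it. In each eigenspace of $P$, this gives a uniform $(n-1)$-qubit stabilizer basis. The weights of $\psi$ in the two eigenspaces are $(1\pm a)/2$, where $a=\langle\psi|P|\psi\rangle$ and $\mathbb E\,a^2=1/(2^n+1)$. The binomial theorem gives
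$$\Big(\frac{1+a}2\Big)^t+\Big(\frac{1-a}2\Big)^t\le2^{1-t}\big(1+(2^{t-1}-1)a^2\big).$$
Therefore $Z_n\le2^{1-t}\frac{2^n+2^{t-1}}{2^n+1}Z_{n-1}$. For uniform $\phi\in\mathcal S_n$, we obtain
$$\mathbb E\big(2^n|\langle\phi|\psi\rangle|^2\big)^t\le\prod_{k=1}^\infty\frac{1+2^{t-1-k}}{1+2^{-k}}=\prod_{j=0}^{t-2}(1+2^j)\le5\cdot2^{(t-1)(t-2)/2}.$$

Markov's inequality with $t=r+1$ bounds the fraction in the lemma by $5\cdot2^{-r(r+3)/2}\le2^{-r^2/2}$. With $t=n$, it gives
$$|\mathcal C_\delta(\psi)|\le|\mathcal S_n|\cdot5\cdot2^{(n-1)(n-2)/2-n^2}\delta^{-2n}\le24\,\delta^{-2n}.\qquad\square$$

### A.2 Finding a Large Overlap near a Basis

We use the averaging argument of Szemerédi's cube lemma [12].

*Proof of Lemma 3.* Take $B$ to be the computational basis, and put $f(x):=2^{n/2}\langle x|\psi\rangle$. The mean of $|f|^2$ is $1$. For some integer $a\ge-1$, the set $\{|f|^2\ge2^a\}$ has density at least $4^{-a}/16$. Otherwise the mean would be less than
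$$\frac12+\sum_{a\ge-1}2^{a+1}\,\frac{4^{-a}}{16}=1.$$
After multiplying $\psi$ by a power of $i$, the set $A:=\{\operatorname{Re}f\ge2^{(a-1)/2}\}$ has density $\alpha\ge2^{-2a-6}$. We show that $A$ contains an affine subspace of dimension $k:=\max(0,r+2-a)\le r+3$.

Start from $V_0=\{0\}$. Given a $j$-dimensional subspace $V_j$, let $A_j\subseteq\mathbb F_2^n/V_j$ be the set of cosets contained in $A$, and let $\alpha_j$ be its density. If $|A_j|\ge2$, averaging gives a nonzero $z$ for which $A_j\cap(A_j+z)$ has density at least $\alpha_j^2/2$. Adjoin $z$ to $V_j$ to obtain $V_{j+1}$.

By induction, $\alpha_j\ge2(\alpha/2)^{2^j}$. The condition $|A_j|\ge2$ therefore holds when $n\ge j+(2a+7)2^j$. For $j<k$, the right-hand side is at most $(r+2)+20\cdot2^r\le2^{r+5}\le n$. Hence $A_k\neq\emptyset$.

The uniform superposition on a coset in $A_k$ has squared overlap at least $2^{k+a-1-n}\ge2^{r+1-n}$ with $\psi$. Its basis is at distance $k$ from $B$. □

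### A.3 The Worst-Case Ratio

*Proof of Theorem 1.* **Upper bound.** Let $\delta^2=2^{r-n}$. Lemma 2 gives $\mathcal C_\delta(\psi)\subseteq\mathrm{Top}_p(\psi)$. By Lemma 3, any stabilizer state $\phi$ has an expansion of coefficient norm at most $2^{(r+3)/2}$ in a basis $B'$ with $h_\psi(B')\ge\sqrt2\delta$. Lemma 1 then gives
$$\|\phi\|^2_{\mathrm{Top}_p(\psi)}\le(1+\sqrt2)^2\,2^{r+3}\le48\cdot2^r.$$
Apply this to each term of an optimal decomposition of $\psi$.

**Lower bound.** Let $M=\lceil410\cdot2^{n/2}\rceil$. Choose $\beta_1,\dots,\beta_M$ independently and uniformly among the stabilizer states of full support, which form more than a third of $\mathcal S_n$. Put $z=\sum_js_j\beta_j$, with independent uniform signs $s_j$. We claim that, with probability tending to $1$,
$$\|z\|^2\ge M/2,\qquad|\langle\phi|z\rangle|\le40\max_j|\langle\phi|\beta_j\rangle|+2^{-n/8}\quad\text{for all }\phi\in\mathcal S_n.\tag{2}$$

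The variable $\|z\|^2$ has mean $M$ and variance at most $2M^2\,\mathbb E|\langle\beta_1|\beta_2\rangle|^2=O(M^22^{-n})=O(1)$. This proves the first inequality.

Call $j$ *close* to $\phi$ if $|\langle\phi|\beta_j\rangle|^2\ge2^{\lceil n/6\rceil-n}$. By Lemma 2, this has probability at most $3\cdot2^{-n^2/72}$. The probability that some $\phi$ has $40$ close indices is therefore at most
$$|\mathcal S_n|\big(3M2^{-n^2/72}\big)^{40}=o(1).$$
For each $\phi$, the squared overlaps of the other indices sum to $O(2^{-n/3})$. By Hoeffding's inequality over the signs, their signed sum exceeds $2^{-n/8}$ in modulus with probability $\exp(-\Omega(2^{n/12}))$. A union bound over $\phi$ proves (2).

Fix $z$ satisfying (2), and let $b=|0^n\rangle+z/M$. Then $\xi(b)\le4$, and every stabilizer overlap of $z/M$ is at most $41/M\le2^{-n/2}/10$. In particular $\|b\|\ge0.9$, so $\psi=b/\|b\|$ has extent at most $5$.

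Put $k=n-r+2$. A stabilizer state with $|\langle\phi|0^n\rangle|\ge2^{-k/2}$ has overlap at least $0.9\cdot2^{-k/2}$ with $b$. Every other stabilizer state has overlap at most $(2^{-1/2}+0.1)2^{-k/2}$, which is smaller. There are at least $2^{k(n-k)}$ linear subspaces of dimension $k$. By Proposition 1, the first class therefore has size at least
$$2^{k(n-k)+k(k+3)/2}=2^{n(n+3)/2-(r-2)(r+1)/2}\ge p|\mathcal S_n|.$$

It follows that every $\phi\in\mathrm{Top}_p(\psi)$, including the added computational basis states, has support of size at most $2^k$. Such a state satisfies $|\langle\phi|\beta_j\rangle|\le2^{1-r/2}$ for all $j$. Since $r\le n/4$, (2) gives $|\langle\phi|z\rangle|\le81\cdot2^{-r/2}$.

On the other hand, (2) gives $|\langle z|b\rangle|\ge1/2-|\langle z|0^n\rangle|\ge1/3$ for large $n$. Hence $\|b\|_{\mathrm{Top}_p(\psi)}\ge2^{r/2}/243$, and the ratio for $\psi$ is at least $2^r/486^2$. □

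## B The Proof of Theorem 3

The proof uses two lemmas. The first deletes the terms in one ball, and the second arranges the balls in few rounds.

### B.1 Cutting Out a Ball

Call a vector *$(B,t)$-sparse* if it has norm at most $1$ and is a combination of at most $2^t$ states of $B$. For an integer $m\ge2$, put
$$\ell:=\lceil\log m\rceil+2,\qquad\lambda:=8\ell^2.$$

**Lemma 4.** *Let $B,B_1,\dots,B_m$ be stabilizer bases, and put $d_j=d(B,B_j)$. Let $R\ge0$, $t\ge\log m$, $T=\lambda t$ and $D\ge4T$. Suppose that every $v_j$ is $(B_j,T)$-sparse, and that $v_j$ is $(B_j,t)$-sparse whenever $|d_j-R|\le D$. Then there is an orthogonal projector $P$ onto the span of at most $2^{R+T}$ states of $B$ such that $Q=I-P$ satisfies:*

1. *$Qv_j=0$ if $d_j\le R$;*
2. *$\|Qv_j-v_j\|\le2^{-t}$ if $d_j>R+D$;*
3. *$Qv_j$ is within $2^{-t}$ of a $(B_j,T)$-sparse vector if $R<d_j\le R+D$.*

*Proof.* Take $B$ to be the computational basis. Let $V_j$ be the $d_j$-dimensional subspace associated with $B_j$, and let $S_j$ be the support of $v_j$. If $v_j$ is $(B_j,\tau)$-sparse, then $S_j$ lies in at most $2^\tau$ cosets of $V_j$, and the coefficient norm of $v_j$ in $B_j$ is at most $2^{\tau/2}$. Consequently,
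$$\|1_Uv_j\|^2\le2^\tau\alpha\quad\text{if $U$ has density at most $\alpha$ in every coset of $V_j$.}\tag{3}$$

**Choice of the projector.** Let $J=\{j:|d_j-R|\le D\}$ and $J_-=\{c\in J:d_c\le R\}$. Put $\sigma=7t$ and
$$e(j,c):=\dim V_j-\dim(V_j\cap V_c).$$
We use geometric random radii, as in Linial and Saks [13]. For each $c\in J_-$, independently choose $g_c\in\{0,1,\dots\}$ with $\Pr(g_c=k)=2^{-k-1}$. For $j\in J$, say that

- $c$ *captures* $j$ if $e(j,c)\le\sigma g_c$;
- $c$ *grazes* $j$ if $\sigma g_c<e(j,c)\le\sigma(g_c+1)$.

With $k=\lceil e(j,c)/\sigma\rceil$, capture has probability $2^{-k}$ and grazing has probability at most $2^{-k}$. Conditioned on the set of indices that capture or graze $j$, each of them captures $j$ independently with probability at least $1/2$. Thus $j$ is uncaptured and grazed at least $\ell$ times with probability at most $2^{-\ell}$. Also $\Pr(g_c\ge\ell)=2^{-\ell}$.

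Since $2m2^{-\ell}<1$, we can fix a choice in which every $g_c<\ell$ and every uncaptured $j\in J$ is grazed fewer than $\ell$ times. Define
$$U_0:=\bigcup_{d_j<R-D}S_j,\qquad U_c:=\bigcup_{j\text{ captured by }c}(S_j+V_c),\qquad U:=U_0\cup\bigcup_{c\in J_-}U_c.$$
Let $P$ be multiplication by $1_U$. The set $U_c$ consists of at most $m2^{t+\sigma g_c}$ cosets of $V_c$, and $|U_0|\le m2^{T+R-D}$. Using $m\le2^t$, we get
$$|U|\le2^{R+t-3T}+2^{R+3t+7\ell t}\le2^{R+T}.$$

**Claims 1 and 2.** Every $c\in J_-$ captures itself. Hence $S_j\subseteq U$ whenever $d_j\le R$, which proves claim 1. If $d_j>R+D$, then (3) gives $\|Pv_j\|^2\le2^T\,2^{R+T-d_j}\le2^{-2T}$, which proves claim 2.

**Claim 3.** Let $R<d_j\le R+D$. If $j$ is captured, then $Qv_j=0$. Suppose that it is not, and let $U'$ be the union of the sets $U_c$ for which $c$ grazes $j$.

A coset of $V_c$ has density at most $2^{-e(j,c)}$ in any coset of $V_j$. If $c$ does not graze $j$, the density of $U_c$ in such a coset is therefore at most $m2^{t-\sigma}$. The density of $U_0$ is at most $m2^{T-D}$. Thus $U\setminus U'$ has density at most
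$$m^22^{t-\sigma}+m2^{T-D}\le2^{-4t}+2^{-4t}\le2^{-3t}.$$
By (3), the vector $v':=(1-1_{U'})v_j$ is within $2^{-t}$ of $Qv_j$. Clearly $\|v'\|\le1$.

It remains to count the terms of $v'$. The set $U'$ is invariant under translation by
$$W:=V_j\cap\bigcap_{c\text{ grazes }j}V_c,$$
which has codimension at most $\sigma\ell^2$ in $V_j$. On each coset of $V_j$, the function $1-1_{U'}$ is therefore a combination of at most $2^{\sigma\ell^2}$ characters $(-1)^{z\cdot x}$. Multiplication by such a character is a Pauli operator, so it permutes $B_j$ up to phase. Hence $v'$ is a combination of at most $2^{t+7\ell^2t}\le2^T$ states of $B_j$. □

### B.2 Covering by Balls in Few Rounds

The next lemma concerns only finite metric spaces. Distinct points may be at distance zero. Given $D>0$, the *shell* of the ball with center $o$ and radius $R$ is $\{x:|d(o,x)-R|\le D\}$.

**Lemma 5.** *Let $m$ be sufficiently large and $D>0$. Every $m$-point metric space can be covered by at most $m$ balls, centered in the space and of radius at most $3Dm^{100/\log\log m}$. These balls can be colored with at most $(\log m)^{3/4}$ colors so that balls of the same color have disjoint shells.*

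*Proof.* Write $N(x,r)$ for the closed ball, and put $\gamma=(\log\log m)/100$. For each $x$, choose $r_x\in\{D,2D,4D,\dots\}$ to maximize $|N(x,r)|\,r^{-\gamma}$. Then
$$r_x\le Dm^{1/\gamma},\qquad|N(x,32r_x)|\le\mu\,|N(x,r_x)|,\quad\text{where }\mu:=32^\gamma=(\log m)^{1/20}.\tag{4}$$

We select centers as in the Vitali covering lemma. Go through the points in order of nonincreasing $r_x$, and select $x$ if $d(x,o)>2r_o$ for every previously selected $o$. The balls $N(o,r_o)$ of the selected points are disjoint, and the balls $N(o,2r_o)$ cover the space. Choose the final radii $R_o$ independently and uniformly in $[2r_o,3r_o]$. The shell at $o$ then lies in $N(o,4r_o)$.

Fix a selected point $x$. Every earlier center $o$ has $r_o=2^kr_x$ for some $k\ge0$. If the shells at $x$ and $o$ meet, then
$$d(x,o)\le8r_o\qquad\text{and}\qquad|d(x,o)-R_o|\le5r_x.\tag{5}$$

For each $k$, at most $\mu$ centers satisfy the first condition. Indeed, choose such a center $o$ with $|N(o,r_o)|$ smallest. The disjoint balls $N(o',r_{o'})$ of all these centers lie in $N(o,17r_o)$, so (4) applies. The second condition has probability at most $10\cdot2^{-k}$, independently for different $o$.

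Let $s=\lceil2\sqrt{\log m}\rceil$. At most $\mu s$ centers with $k<s$ satisfy (5). For the centers with $k\ge s$, the probabilities of (5) sum to at most $20\mu2^{-s}\le2^{-s/2}$. Hence $s$ or more of them satisfy (5) with probability at most $2^{-s^2/2}\le m^{-2}$.

By a union bound over $x$, there is a choice of radii for which every shell meets at most $(\mu+1)s$ earlier shells. Greedy coloring then uses at most $(\mu+1)s+1\le(\log m)^{3/4}$ colors. □

### B.3 Completing the Proof

*Proof of Theorem 3.* The conclusion remains true if $\varepsilon$ is increased or $\delta$ is decreased. After enlarging $C$, it therefore suffices to treat $\varepsilon$ below an absolute constant.

Let $m=\lceil9/\varepsilon^2\rceil$. We first sparsify $b$ as in [3]. Since $\xi(b)\le1$, the vector $b$ is the mean of a random multiple of a stabilizer state, of norm at most $1$. Averaging $m$ independent samples gives mean squared error at most $1/m$. Hence there are stabilizer bases $B_j$ and $(B_j,0)$-sparse vectors $v_j$ such that
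$$u:=b-\frac1m\sum_{j=1}^mv_j\quad\text{satisfies}\quad\|u\|\le m^{-1/2}.$$

Set
$$L=\lfloor(\log m)^{3/4}\rfloor,\qquad t_i=2\lambda^i\log m,\qquad D=4t_L,\qquad H=4Dm^{100/\log\log m}.$$
Since $\lambda^L=2^{O((\log m)^{3/4}\log\log m)}$, we have $H=m^{O(1/\log\log m)}$.

Apply Lemma 5 to $\{1,\dots,m\}$ with the distances $d(B_i,B_j)$. Every radius satisfies $R_o+D\le H$. Call a ball *flat* if its center $o$ satisfies
$$h_b(B_o)<\theta:=2^{-H}/m^2.$$

**Deleting the flat balls.** Process the colors $i=1,\dots,L$ in order, and process the flat balls of each color one at a time. For a ball of color $i$, apply Lemma 4 to the current vectors with $B=B_o$, $R=R_o$, $t=t_{i-1}$ and $T=t_i$. In the three cases of that lemma, respectively, replace $v_j$ by $0$, leave it unchanged, or replace it by its sparse approximation.

We check the hypotheses by induction. At the start of color $i$, every $v_j$ is $(B_j,t_{i-1})$-sparse. During this color, $v_j$ can receive a new nonzero value only from a ball whose shell contains $j$, and there is at most one such ball. Thus $v_j$ is still $(B_j,t_{i-1})$-sparse when that ball is processed, and it is $(B_j,t_i)$-sparse throughout the color.

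**Error.** Consider one step, with new vectors $v_j'$ and new residual $u'$. Then
$$u'=Qu+Pb+\frac1m\sum_j(Qv_j-v_j').$$
Since the ball is flat, $\|Pb\|\le2^{H/2}\theta\le m^{-2}$. The last term has norm at most $2^{-t_0}=m^{-2}$. As $Q$ is an orthogonal projector, $\|u'\|\le\|u\|+2m^{-2}$. There are at most $m$ steps, so the final vector $w:=\frac1m\sum_jv_j$ satisfies
$$\|b-w\|\le m^{-1/2}+2/m\le\varepsilon.$$

**Overlaps and coefficient norm.** If $j$ lies in a flat ball, then $v_j$ has been set to zero, and we keep it zero in all later steps. Every other $j$ lies in a ball whose center $o$ has $h_b(B_o)\ge\theta$. Put $\delta_0=2^{-3H}$. By (1) and $H\ge8\log m$,
$$h_b(B_j)\ge2^{-H/2}\theta\ge\sqrt2\,\delta_0.$$
The final $v_j$ is $(B_j,t_L)$-sparse, so its coefficient norm in $B_j$ is at most $2^{t_L/2}$. Lemma 1 now gives
$$\|w\|_{\mathcal C_{\delta_0}(b)}\le(1+\sqrt2)\,2^{t_L/2}\le1/\delta_0.$$
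Finally, $H=\varepsilon^{-O(1/\log\log(1/\varepsilon))}$, so $\delta_0\ge\delta(\varepsilon)$ for a suitable absolute constant $C$. □
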